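# S4.3 with intersection is decidable for three agents but not for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The familiar epistemic logics remain decidable and finitely axiomatizable when they are extended with intersection modalities, that is, with distributed knowledge. It has been suggested that the completeness proofs carry over to S4.3, the logic of linear preorders and of defeasible knowledge. We show that S4.3 with intersection is not finitely axiomatizable with the usual rules as soon as there are two agents. It is undecidable for four or more agents. For at most three agents it is decidable, even with the transitive closure of union (common knowledge). We then settle decidability for every consistent normal extension of S4.3, when there are at least seventeen agents. With both kinds of modality, the logic is decidable exactly when the base logic has finite depth and its finite frames allow any cluster with at least three points at or below it to be enlarged. With intersection alone, the only further decidable cases are the tabular logics.

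## 1 Introduction

Distributed knowledge is interpreted by the intersection of the agents' accessibility relations. Since intersection is not modally definable, completeness proofs first build a structure in which each group has a relation of its own, and then turn it into a treelike model [7, 8, 13]. Wáng and Ågotnes [24] construct the treelike model in one step. They treat K, D, T, B, S4 and S5, with and without the transitive closure of union. In closing they state, without details, that the method also applies directly to S4.2, S4.3, S4.4 and KD45. Behind this remark is a general question: when is it harmless to add intersection to a well-behaved modal logic?

The logics containing S4.3 are a natural test case. S4.3 has been studied as a logic of knowledge by van der Hoek [12] and Stalnaker [23], and it governs safe belief in plausibility models [2]. Its consistent normal extensions, which include S4.4 and S5, all have the finite model property [4], are finitely axiomatizable [9], and have NP-complete satisfiability problems [11]. Their multi-agent versions without intersection are decidable by the transfer theorem for fusions [16].

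There is a reason to expect trouble, however. In S4.3 two successors of a point must be compared, and the logic does not say in which direction. If one of them precedes the other for agent 1, and the pair must stay out of the intersection, then agent 2 has to order them the other way. Such choices can propagate across a model, even a treelike one.

We prove the following.

1. For two or more agents, S4.3 with intersection cannot be axiomatized by schemes with boundedly many modal subformulas and the usual rules (Theorem 8). So no system of the kind used in [24] is complete for it.
2. For four or more agents it is undecidable. This holds over every class of S4.3 frames that contains the finite frames whose relations are disjoint unions of linear orders (Theorem 15).
3. For at most three agents it is decidable, also with the transitive closure of union (Theorem 25).
4. For seventeen or more agents, a simple condition on finite frames determines which consistent normal extensions of S4.3 remain decidable (Theorem 34).

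To our knowledge these results are new. Work on distributed knowledge has concentrated on other base logics; see [17] for a recent treatment of K45, KD45 and S5. The closest undecidability results concern two-variable first-order logic with three linear orders [15] (see also [22]), the fluted fragment with three transitive relations [18], and products of linear modal logics [20]. Those settings provide unguarded quantification or commuting relations. Here the modalities only look forward, and no frame condition connects different agents. The grid construction in Section 6 is akin to those used for number restrictions on transitive roles in description logic [14].

Section 2 fixes notation. Section 3 deals with axiomatizability, and Sections 4 and 5 with four and three agents respectively. Section 6 classifies the extensions of S4.3, and Section 7 lists what remains open.

## 2 Preliminaries

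We use the languages of [24]. The agents are $1,\dots,n$, or all positive integers when $n=\omega$. An *index* is a finite nonempty set of agents.

**Definition 1 (languages and satisfaction).** The language $\mathcal L^{\cap\uplus}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\Box_i\varphi\mid\cap_I\varphi\mid\uplus_I\varphi,$$
where $i$ is an agent and $I$ an index. Its fragment without $\uplus_I$ is $\mathcal L^\cap$. In a Kripke model $(S,R,V)$, the three modalities are the boxes of $R_i$, of $R_I=\bigcap_{i\in I}R_i$, and of the transitive closure of $\bigcup_{i\in I}R_i$, respectively.

We write $\langle I\rangle\varphi$ for $\neg{\cap_I}\neg\varphi$, and omit braces in indices, as in $\cap_{12}$.

**Definition 2 (logics).** Let L be a consistent normal extension of S4.3. An *L frame* is a frame in which every $(S,R_i)$ validates L. The logics $\mathrm L^\cap_n$ and $\mathrm L^{\cap\uplus}_n$ consist of the formulas of the respective languages that are valid in all L frames for $n$ agents.

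The identity relation validates every such L, so adding agents gives a conservative extension.

A relation validates S4.3 iff it is a preorder in which any two successors of a point are comparable. We say that $x$ *sees* $y$ when $xRy$, and write $R(x)$ for the subframe of points that $x$ sees. A *cluster* is a maximal set of points that all see each other. We write $x<_iy$ when $xR_iy$ but not $yR_ix$. The following observation is immediate.

**Proposition 3 (reversal).** *If $x$ and $y$ are $R_j$-comparable, $xR_iy$, and not $xR_{ij}y$, then $y<_jx$.*

We use standard facts about generated subframes and bounded morphisms [5]. We also use Rabin's theorem [19]: the monadic second-order (MSO) theory of the tree of finite sequences over a finite or countable alphabet, with its successor functions and prefix order, is decidable.

## 3 Axiomatizations

In this section $n\geq2$, and $m\geq4$ is even. The construction is in the spirit of the theorem that partial orders of dimension two are not finitely axiomatizable [1]. That theorem is not enough here, because unraveling a partial order gives a tree, whose dimension is at most two.

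**Definition 4.** The formula $\delta_m$ is $\langle12\rangle p_0\wedge\langle12\rangle p_1\wedge\cap_{12}\psi$, where $\psi$ is the conjunction of

- $p_k\to\langle12\rangle p_{k+2}$, for $k\leq m-2$;
- $p_k\to\cap_{12}\neg p_{k+1}$, for $k<m$;
- $p_1\to\Box_1\neg p_0$ and $p_m\to\Box_1\neg p_{m-1}$.

**Lemma 5 (validity).** *$\neg\delta_m$ is valid in all S4.3 frames.*

*Proof.* Suppose $\delta_m$ holds at $x$. Let $Z_k$ be the set of points in $R_{12}(x)$ that satisfy $p_k$. All these points are comparable for both agents. Write $Z_k<_iZ_{k+1}$ if $a<_ib$ for all $a\in Z_k$ and $b\in Z_{k+1}$.

The last conjunct gives $Z_{m-1}<_1Z_m$. Suppose $Z_{k+1}<_iZ_{k+2}$, where $\{i,j\}=\{1,2\}$, and take $a\in Z_k$ and $b\in Z_{k+1}$. There is $c\in Z_{k+2}$ with $aR_{12}c$. Since $b<_ic$ and not $bR_{12}c$, reversal gives $c<_jb$. Hence $a<_jb$, and so $Z_k<_jZ_{k+1}$.

As $m$ is even, we arrive at $Z_0<_2Z_1$. Also $Z_0<_1Z_1$, by $p_1\to\Box_1\neg p_0$. Both sets are nonempty, which contradicts $p_0\to\cap_{12}\neg p_1$. ∎

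**Definition 6 (pseudo frames).** The pseudo frame $F_m$ has points $r,w_0,\dots,w_m$. Let $\sqsubseteq$ be the partial order with least element $r$ in which $w_k\sqsubset w_l$ iff $l\geq k+2$. Put $c(r)=c(w_0)=0$, $c(w_m)=2$, and $c(w_k)=1$ otherwise.

The modalities $\Box_1$, $\cap_1$ and $\uplus_1$ are interpreted by the relation $c(w)\leq c(w')$. The modalities $\cap_I$ with $I\supsetneq\{1\}$ are interpreted by $\sqsubseteq$. All others are interpreted by the universal relation.

If each $p_k$ is true at $w_k$ only, then $\delta_m$ holds at $r$.

**Lemma 7 (representation).** *For $0<j<m$, the substructure $F_m-w_j$ is a bounded morphic image of an S4.3 frame, with respect to all modalities.*

*Proof.* We define two linear orders $\leq_1,\leq_2$ on $F_m-w_j$. Both list $r$, then the segment $w_0,\dots,w_{j-1}$, then the segment $w_{j+1},\dots,w_m$, but swap certain pairs $w_k,w_{k+1}$ inside a segment. The order $\leq_1$ swaps the pairs with $k$ odd in the first segment and those with $k$ even in the second. The order $\leq_2$ swaps the other pairs. Their intersection is $\sqsubseteq$. Moreover, $\leq_1$ begins with $r,w_0$ and ends with $w_m$, so $c$ is monotone along it.

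On triples $(w,a,b)$ with $w\in F_m-w_j$ and $a,b\in\mathbb N$, put:

- $(w,a,b)R_1(w',a',b')$ iff $b=b'$ and $(c(w),a,w)\leq(c(w'),a',w')$ lexicographically, using $\leq_1$ in the last place;
- for $i\geq2$, $(w,a,b)R_i(w',a',b')$ iff $a=a'$ and $(b,w)\leq(b',w')$ lexicographically, using $\leq_2$.

Each relation is a disjoint union of linear orders. Two triples are related by $R_{12}$ iff $a=a'$, $b=b'$ and $w\sqsubseteq w'$. The first projection is the required morphism. The back conditions for $R_1$ and $R_2$ are met by increasing $a$ and $b$ respectively, and those for $\uplus_I$ follow. ∎

The *usual rules* are substitution, modus ponens, necessitation for every modality, and the induction rule: from $\varphi\to\bigwedge_{i\in I}\Box_i(\varphi\wedge\psi)$ infer $\varphi\to\uplus_I\psi$.

**Theorem 8 (no finite axiomatization).** *Let $2\leq n\leq\omega$ and $k\in\mathbb N$. Neither $\mathrm{S4.3}^\cap_n$ nor $\mathrm{S4.3}^{\cap\uplus}_n$ can be axiomatized with the usual rules by formulas having at most $k$ modal subformulas each.*

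*Proof.* Let $m=2k+4$. The usual rules preserve validity in $F_m$, and $\neg\delta_m$ is not valid there. By Lemma 5, it suffices to show that a formula $\alpha$ with at most $k$ modal subformulas that fails in $F_m$ also fails in an S4.3 frame.

Fix a valuation and a point $w$ falsifying $\alpha$. Consider a modal subformula with argument $\psi$, interpreted by a relation $Q$. Since $Q$ is a total preorder or a partial order of width two, we can choose at most two points falsifying $\psi$ such that every point falsifying $\psi$ sees one of them via $Q$.

Some $w_j$ with $0<j<m$ differs from $w$ and from all chosen points. By induction and transitivity, deleting $w_j$ preserves the truth value of every subformula of $\alpha$ at every remaining point. Lemma 7 completes the proof. ∎

## 4 Four agents

An S4.3 model gives no way of forcing two points to be equal, so we do not try to build a grid. We build a single sequence and compare its $n$th entry with its $2n$th. The resulting problem is a form of the origin-constrained tiling problem for the hyperbolic plane [21]. We prove the version that we need.

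**Definition 9 (doubling systems).** A *doubling system* consists of a finite set $T$ of tiles, an initial tile $t_*$, a set of final tiles, and relations $H,D\subseteq T^2$. A *run* is a sequence $(t_n)_{n<N}$, with $1\leq N\leq\omega$, such that:

- $t_0=t_*$, and $t_{N-1}$ is final if $N$ is finite;
- $(t_n,t_{n+1})\in H$ whenever $n+1<N$;
- $(t_n,t_{2n})\in D$ whenever $2n<N$.

**Lemma 10 (simulation).** *From a deterministic Turing machine one can compute a doubling system that has a finite run if the machine accepts the empty input, and no run if it rejects it.*

*Proof.* We may assume that the tape has cells $0,1,\dots$, that the machine takes a first step in which the head stays put, and that it halts only on cell 0, after which the configuration repeats. Let $c(r,j)$ be the content of cell $j$ at time $r$, including the state if the head is there. Let $\#$ be the blank, and put $c(r,-1)=\#$. Then $c(r,j)=\#$ for $j\geq\max(r,1)$, and there is a local rule $f$ with
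$$c(r+1,j)=f(c(r,j-1),c(r,j),c(r,j+1)).$$

Apart from $t_*$, a tile has a parity, a kind (*row*, *cell* or *copy*), and a window $(u,v,w)$ of cell contents with $v$ not rejecting. The final tiles are the row tiles with $v$ accepting. The only pairs involving $t_*$ are $(t_*,t_*)\in D$ and $(t_*,t_1)\in H$, where $t_1$ is the odd row tile with window $(\#,c(0,0),\#)$.

Let $t,t'$ be other tiles, with windows $(u,v,w)$ and $(u',v',w')$. Put $(t,t')\in D$ iff they have the same kind and $v'=f(u,v,w)$. Put $(t,t')\in H$ iff all of the following hold:

- The parities differ, and $t'$ is not an odd row tile.
- If $t$ is odd and not a row tile, then $t$ is a cell tile iff $t'$ is a row tile. An odd cell tile has $v=\#$.
- If $t'$ is a row tile then $w=u'=\#$. If it is a cell tile then $(u',v')=(v,w)$. If it is a copy tile then the windows are equal.

In a run, the row tiles occur exactly at the powers of two. Suppose $2^{r+1}<N$. By induction on $r$, the interval $[2^r,2^{r+1})$ has $r+1$ non-copy positions, which carry the windows of cells $0,\dots,r$ at time $r$. Indeed, for $r\geq1$ these positions are the doubles of the non-copy positions of the preceding interval, together with $2^{r+1}-1$. The middle letters are given by $f$ at the doubles and by $\#$ at the last position, and $H$ then determines the windows.

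So the middle letter at position $2^r<N$ is $c(r,0)$, and a rejecting machine has no run. For an accepting machine, the sequence just described satisfies all constraints and can be cut off at a final tile. ∎

Fix a doubling system. We shall attach six auxiliary points to each position of a run. Agents 1 and 2 compare all of them. Agents 3 and 4 compare only points at neighbouring positions, and serve to prescribe how 1 and 2 order those.

**Definition 11 (names and links).** The *names* are $a_k,b_k,c_k,d_k$ for $k\in\mathbb N$. The *colour* of a name is its letter together with $k\bmod4$. The names $a_k$ and $b_k$ are *partners*, and so are $c_k$ and $d_k$. Put
$$X_n=\{a_{2n},a_{2n+1},b_n,c_n,d_{2n},d_{2n+1}\}.$$
The *links* are the following expressions $y\lhd_iz$:
$$\begin{array}{ll}
a_0\lhd_1b_0,\quad c_0\lhd_1d_0;&\\
a_{k+1}\lhd_1a_k,\quad b_k\lhd_1b_{k+1},\quad c_{k+1}\lhd_1c_k,\quad d_k\lhd_1d_{k+1}&(k\text{ even});\\
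a_k\lhd_2a_{k+1},\quad b_{k+1}\lhd_2b_k,\quad c_k\lhd_2c_{k+1},\quad d_{k+1}\lhd_2d_k&(k\text{ odd});\\
b_k\lhd_1c_k,\quad a_k\lhd_2d_k&(k\text{ even}).
\end{array}$$
Let $h_n$ be 3 for even $n$ and 4 for odd $n$. If $n$ is least such that a link has an end in $X_n$, then both its ends lie in $X_n\cup X_{n+1}$, and we call $h_n$ its *helper*.

Note that the names in $X_n\cup X_{n+1}$ have distinct colours.

**Definition 12 (the formula).** Take a variable for each colour, and write $p_y$ for that of the name $y$. Let $\theta_y$ be the conjunction of

- $p_y$, and $\cap_{12}\neg p_z$ for the partner $z$ of $y$;
- $\Box_h\neg p_z$ for each link $y\lhd_iz$ with helper $h$;
- $\cap_{\{i,h\}}\neg p_z$ for each link $z\lhd_iy$ with helper $h$.

For $n\geq1$, the set $\{\theta_y:y\in X_n\}$ depends only on $n\bmod4$. Take further variables $q_t$ for $t\in T$ and $s_0,\dots,s_4$, and read $s_5$ as $s_1$. The formula $\varphi$ is $s_0\wedge q_{t_*}\wedge\cap_{12}\psi$. Here $\psi$ says that exactly one $q_t$ is true and that the following hold for all $n\leq4$, $t\in T$ and $k\in\{0,2\}$:
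$$\begin{array}{ll}
(1)&s_n\wedge q_t\to\bigwedge_{y\in X_n}\langle1234\rangle(\theta_y\wedge q_t);\\[2pt]
(2)&s_n\wedge q_t\to\langle\{1,2,h_n\}\rangle\big(s_{n+1}\wedge\bigvee_{(t,t')\in H}q_{t'}\big),\quad\text{if $t$ is not final};\\[2pt]
(3)&p_{a_k}\wedge q_t\to\cap_{12}\big(p_{c_k}\to\bigvee_{(t,t')\in D}q_{t'}\big).
\end{array}$$

**Lemma 13 (from models to runs).** *If $\varphi$ is satisfiable in an S4.3 frame, the system has a run.*

*Proof.* Let $\varphi$ hold at $x_0$. By (2), choose points $x_n$ for $n<N$, with tiles $t_n$, such that $x_n$ sees $x_{n+1}$ for the agents $1,2,h_n$ and $(t_n,t_{n+1})\in H$. Stop if a final tile appears. By (1), choose a witness at $x_n$ for each $y\in X_n$, and call it $y$ as well. All chosen points lie in $R_{12}(x_0)$, so they are comparable for agents 1 and 2.

First, every link $y\lhd_iz$ between chosen points gives $y<_iz$. Let $h=h_n$ be its helper, with $n$ as in Definition 11. Both ends lie in $R_h(x_n)$. By $\theta_y$ we do not have $yR_hz$, so $zR_hy$. By $\theta_z$ we do not have $zR_{\{i,h\}}y$. Reversal gives $y<_iz$.

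Next, for all $k<N$,
$$a_k<_1b_k,\qquad b_k<_2a_k,\qquad c_k<_1d_k,\qquad d_k<_2c_k.$$
Partners are $R_{12}$-incomparable, so the first two statements are equivalent by reversal. For $k=0$ the first is given by a link. The induction step is
$$a_{k+1}<_1a_k<_1b_k<_1b_{k+1}\ \ (k\text{ even}),\qquad b_{k+1}<_2b_k<_2a_k<_2a_{k+1}\ \ (k\text{ odd}).$$
The argument for $c_k,d_k$ is the same.

Finally, let $k=2n<N$. Then $a_k<_1b_k<_1c_k$ and $a_k<_2d_k<_2c_k$, so $a_kR_{12}c_k$. Now $a_k\in X_n$ carries the tile $t_n$, and $c_k\in X_{2n}$ carries $t_{2n}$. By (3), $(t_n,t_{2n})\in D$. ∎

**Lemma 14 (from runs to models).** *If the system has a finite run, then $\varphi$ has a finite model in which every relation is a disjoint union of linear orders.*

*Proof.* Let $(t_n)_{n<N}$ be the run. For $n<N$, the points *at position $n$* are a new point $x_n$ and the names in $X_n$. They all satisfy $q_{t_n}$. Each name satisfies the variable of its colour. The points $x_0,x_1,\dots$ satisfy $s_0,s_1,s_2,s_3,s_4,s_1,\dots$ in turn. No other variables are true.

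*Agents 1 and 2.* Let $P_k=(\lfloor k/2\rfloor,-\lceil k/2\rceil)$, and choose $0<\varepsilon_0<\varepsilon_1<\dots<1/4$. Place the names in the plane by
$$a_k=P_k+(-\varepsilon_k,\varepsilon_k),\quad b_k=P_k+(\varepsilon_k,-\varepsilon_k),\quad c_k=a_k+(\tfrac12,\tfrac12),\quad d_k=b_k+(\tfrac12,\tfrac12).$$
For $i=1,2$, the linear order $R_i$ lists $x_0,\dots,x_{N-1}$ and then the names by their $i$th coordinate.

The points $P_k$ and $P_{k+1}$ share their first coordinate for even $k$ and their second for odd $k$. It follows that $y<_iz$ for each link $y\lhd_iz$. Partners are $R_{12}$-incomparable. So are any two names whose subscripts $k\neq l$ are congruent modulo 4, because $P_k-P_l$ is then a nonzero multiple of $(2,-2)$.

*Agents 3 and 4.* For each $n\geq-1$, the points at positions $n$ and $n+1$ form one component of $R_{h_n}$. Every link goes from left to right in the list
$$a_{\rm odd},\ a_{\rm even},\ b_{\rm even},\ b_{\rm odd},\ c_{\rm odd},\ c_{\rm even},\ d_{\rm even},\ d_{\rm odd}.$$
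Order each component by putting its points $x_n,x_{n+1}$ first, followed by its names in any order that reverses this list.

*Truth of $\varphi$.* Consider a link $y\lhd_iz$ with helper $h$. In the relevant $R_h$-component, only $y$ can have the colour of $y$, and only $z$ that of $z$. If both are present, then $z<_hy$ and $y<_iz$. So the conjuncts that this link contributes to $\theta_y$ and $\theta_z$ are true. The conjuncts for partners are true by the incomparabilities above. Thus every name $y$ satisfies $\theta_y$, and (1) and (2) follow.

For (3), the only point with the colour of $c_{2n}$ that can lie in $R_{12}(a_{2n})$ is $c_{2n}$ itself. If it is present, then $2n<N$ and $(t_n,t_{2n})\in D$. ∎

**Theorem 15 (undecidability).** *Let $\mathscr C$ be a class of S4.3 frames for at least four agents, containing all finite frames whose relations are disjoint unions of linear orders. Then satisfiability of $\mathcal L^\cap$-formulas in $\mathscr C$ is undecidable.*

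*Proof.* By Lemmas 10, 13 and 14, a decision procedure would separate the machines that accept the empty input from those that reject it. These sets are recursively inseparable. ∎

The logic $\mathrm{S4.3}^\cap_4$ is recursively enumerable, by translation into first-order logic. Being undecidable, it is therefore not the logic of its finite frames.

## 5 Three agents

In this section the agents are 1, 2 and 3, and $\varphi\in\mathcal L^{\cap\uplus}$ is fixed. We write both $\Box_i$ and $\cap_{\{i\}}$ as $\uplus_{\{i\}}$, so that $\cap_I$ occurs only with $|I|\geq2$. Let $\Sigma$ be the set of modal subformulas of $\varphi$.

The parts of a model that are shared by all three agents can be taken to be small. This reduces the problem to one about two preorders at a time, which we solve with a Ramsey argument and Rabin's theorem.

**Definition 16 (labels).** A set $s\subseteq\Sigma$ and an assignment $v$ to the variables of $\varphi$ give a truth value to every subformula of $\varphi$. Call $v$ *admissible* for $s$ if $\psi$ is true whenever some $\cap_I\psi$ or $\uplus_I\psi$ is in $s$. Say that $s$ *refutes* $\psi$ if $\psi$ is false under some admissible $v$. Let $s^i=\{\uplus_I\psi\in s: i\in I\}$.

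A *label* is a tuple $\lambda=(s,c_1,c_2,c_3)$, where $s$ has an admissible assignment and $c_i$ is a chain of subsets of $\Sigma$ with least element $s^i$. Put $\lambda\preceq_i\lambda'$ iff $c_i'$ is a final segment of $c_i$.

There are finitely many labels. Each $\preceq_i$ is a preorder in which any two labels above a given label are comparable. For a labelled point $x$ we write $\lambda(x)$ and $s(x)$. A label or point refutes whatever its set $s$ refutes.

**Definition 17 (quasimodels).** A labelled set with preorders $\leq_i$, for $i\in J$, is *coherent* if, writing $\leq_I$ for their intersection over $I\subseteq J$:

- (C1) $x\leq_iy$ implies $\lambda(x)\preceq_i\lambda(y)$;
- (C2) $x\leq_Iy$ and $\cap_I\psi\in s(x)$ imply $\cap_I\psi\in s(y)$.

A *demand* of $x$ is a member of $\Sigma\setminus s(x)$. It is *met* by $y$ if $y$ is accessible from $x$ for its modality and refutes its argument. A *quasimodel* is a coherent labelled S4.3 frame in which all demands are met.

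**Lemma 18 (truth).** *$\varphi$ is falsifiable in an S4.3 frame iff some point of some quasimodel refutes $\varphi$.*

*Proof.* Given a model, let $s(x)$ consist of the members of $\Sigma$ true at $x$, and let $c_i(x)=\{s(y)^i:xR_iy\}$. The sets $s(y)^i$ increase along $R_i$, which is total on $R_i(x)$. So $c_i(x)$ is a chain, and $xR_iy$ makes $c_i(y)$ a final segment of it. The actual assignment at a point is admissible by reflexivity, so demands are met. Transitivity gives (C2).

Given a quasimodel, form a model on the pairs $(x,v)$ with $v$ admissible for $s(x)$. Relate the pairs as their first coordinates are related. By induction, a subformula holds at $(x,v)$ iff it is true under $s(x)$ and $v$. In the modal step, a member of $s(x)$ belongs to $s(y)$ for every accessible $y$, by coherence, and admissibility then makes its argument true. A non-member is false because the demand is met. ∎

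**Definition 19 (blocks and planes).** A *block* is a coherent labelled set with three total preorders and at most $(|\Sigma|+1)^{|\Sigma|}$ points, in which all $\cap_{123}$-demands are met. It has a designated *root*, which is least in all three preorders.

Let $\mathfrak B$ be a set of blocks, $B\in\mathfrak B$, and $J$ a pair of agents. A *$J$-plane over $\mathfrak B$ starting from $B$* is a countable coherent labelled set with total preorders $\leq_i$, for $i\in J$, such that:

- it is partitioned into copies of blocks in $\mathfrak B$, each keeping its labels and its two relevant preorders;
- one of them is a copy of $B$ whose root is least in both preorders;
- every $\cap_J$-demand is met by the root of one of the copies.

Up to isomorphism there are finitely many blocks, and they can be listed effectively.

**Lemma 20 (decomposition).** *Some point of some quasimodel refutes $\varphi$ iff there is a set $\mathfrak B$ of blocks such that:*

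1. *The root of some block in $\mathfrak B$ refutes $\varphi$.*
2. *For each $B\in\mathfrak B$ and each pair $J$, there is a $J$-plane over $\mathfrak B$ starting from $B$.*
3. *For each demand $\uplus_I\psi$ of a point $x$ of a block in $\mathfrak B$, there is a sequence $\lambda(x)\preceq_{i_1}\lambda_1\preceq_{i_2}\dots\preceq_{i_k}\lambda_k$, where each $i_l\in I$, each $\lambda_l$ labels the root of a block in $\mathfrak B$, and $\lambda_k$ refutes $\psi$.*

*Proof.* ($\Rightarrow$) Every point $x$ of a quasimodel is the root of a block inside it. To see this, choose a witness $y$ for each $\cap_{123}$-demand that $x$ does not meet itself, and repeat at the witnesses. Coherence gives $s(x)\subseteq s(y)$. The inclusion is proper, since $y$ refutes a formula that $x$ does not. So both depth and branching are at most $|\Sigma|$.

Let $\mathfrak B$ consist of the blocks that occur in the quasimodel. Conditions 1 and 3 are clear. For condition 2, start with a copy of an occurrence of $B$. For each $\cap_J$-demand of each point copied so far, add a fresh copy of a block rooted at a witness in the quasimodel. Order the copied points as their originals are ordered. All originals lie $\leq_J$-above the first root, so the two preorders are total.

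($\Leftarrow$) Start with a copy of the block from condition 1. In $\omega$ steps, perform once every instance of the following operations that ever becomes available.

- (a) If a copy $B$ is not yet in a $J$-plane, attach a $J$-plane that starts from $B$ and is otherwise fresh.
- (b) Given a point $x$, an agent $i$, and $B'\in\mathfrak B$ whose root $r$ has $\lambda(x)\preceq_i\lambda(r)$, attach a fresh copy of $B'$ to $x$ by an *$i$-edge*.

The incidence graph of copies, planes and edges is a tree. An *$i$-component* is the union of a maximal set of copies connected by $i$-edges and by $J$-planes with $i\in J$. On each $i$-component we maintain a total preorder $\leq_i$ that has a least element, satisfies (C1), and restricts to the given preorders of its blocks and planes.

A new copy that joins no old $i$-component keeps its own $\leq_i$. When an old component grows, first choose a total preorder $\sqsubseteq$ that restricts to the preorders of the old and new parts. In case (a) it exists by amalgamation of linear orders, since the parts agree on $B$. In case (b), put the new block last.

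All labels involved lie $\preceq_i$-above the label of the old least element, so they are pairwise comparable. Order the points first by $\preceq_i$ on their labels, and break ties by $\sqsubseteq$. By (C1) this does not change either part. It keeps the least element, and in case (b) it gives $x\leq_ir$.

In the limit, each $\leq_i$ is a disjoint union of total preorders satisfying (C1). Suppose $x\leq_Iy$ with $|I|\geq2$. The tree path between their copies then uses no $i$-edges, and only $J$-planes with $J\supseteq I$. So $x$ and $y$ lie in one $I$-plane if $|I|=2$, and in one copy if $|I|=3$. This gives (C2). Demands for $\cap_{123}$ are met in blocks, those for $\cap_J$ in planes, and those for $\uplus_I$ along edges, by condition 3. ∎

It remains to decide condition 2. Fix $\mathfrak B$, $B$ and $J$. For points, "above" now refers to $\leq_J$.

**Definition 21 (schemes).** A *port* of a block is a pair consisting of one of its points and a $\cap_J$-demand of that point. A *scheme* is a finite rooted tree in which each vertex $q$ carries a block $B_q\in\mathfrak B$. The root carries $B$, and no block is repeated along a branch.

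Each port of $B_q$ has one arrow, leading to a child of $q$, to $q$ itself, or to an ancestor of $q$. The root of the block at the target must refute the argument of the demand. Each child receives exactly one arrow from its parent.

The *unfolding* $T$ is the tree of finite arrow paths from the root, written as sequences of ports. We call its elements *nodes*. The last vertex of a node $\alpha$ is $q(\alpha)$, and the subtree at $\alpha$ is $T_\alpha$. Each node carries its own copy of $B_{q(\alpha)}$.

A *solution* is a coherent pair of total preorders on the union of these copies that agrees with each block, and puts the root of the copy at $\alpha j$ above the point of port $j$ at $\alpha$.

There are finitely many schemes, and every solution is a plane.

**Lemma 22 (regularity).** *If there is a $J$-plane over $\mathfrak B$ starting from $B$, then some scheme has a solution.*

*Proof.* We use a version of Fine's selection of maximal points [10]. Regard the plane as a first-order structure, with its preorders, predicates for labels, and for each block a relation holding of the tuples that enumerate its copies. Pass to an $\omega$-saturated elementary extension $P$.

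Let $\Delta(a)$ be the set of parameter-free formulas in one variable that are satisfied by some point above $a$. These sets decrease as we move up. Call a copy of $B'$ with root $r$ *maximal* if $\Delta(r')=\Delta(r)$ for every root $r'$ of a copy of $B'$ above $r$.

Above any root $r$ of a copy of $B'$ there is a maximal copy of $B'$. Indeed, take a chain of sets $\Delta(r')$, for roots $r'$ of copies of $B'$ above $r$. Consider the type saying that $x$ is such a root, and that no formula outside the intersection of the chain is satisfied above $x$. It is finitely satisfiable, hence realized. So Zorn's lemma gives a minimal $\Delta(r')$.

We build a scheme, assigning to each vertex $q$ a maximal copy of $B_q$ with root $r_q$. Begin with a maximal copy of $B$. For a port at $q$ with point $x$, take a root $r'$ that meets the demand, in a copy of $B'$ say.

- If $B'=B_{q'}$, where $q'$ is $q$ or an ancestor of $q$, draw the arrow to $q'$. Since $r_{q'}\leq_Jx\leq_Jr'$, maximality gives $\Delta(x)=\Delta(r_{q'})$.
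- Otherwise create a child $q'$, with a maximal copy of $B'$ above $r'$.

In both cases $\Delta(r_{q'})\subseteq\Delta(x)$.

We claim that for all $d$ and $q$, the unfolding from $q$ to depth $d$ can be mapped into $P$, sending blocks onto copies, respecting the port inequalities, and sending the first root to $r_q$. This is clear for $d=0$. The existence of such a map for $q'$ and $d$ is a first-order property of $r_{q'}$. So it belongs to $\Delta(x)$ for each port with point $x$ that leads to $q'$. Combining the resulting maps gives the case $d+1$.

Pulling back the preorders of $P$ gives a solution for each finite initial part of $T$. König's lemma gives one for $T$. ∎

Fix a scheme. An *embedding* of $T_\delta$ is a map $e:T_\delta\to T_\delta$ such that $q(e(\alpha))=q(\alpha)$ and $e(\alpha j)\in T_{e(\alpha)j}$ for all nodes $\alpha$ and ports $j$. We extend $e$ by the identity outside $T_\delta$. Pulling a solution back along $e$ gives a solution, because the root of the copy at a node lies below all copies in its subtree. The next two lemmas are in the style of Ramsey theorems for trees [6].

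**Lemma 23 (colouring).** *For every colouring of $T_\delta$ with finitely many colours, there is an embedding $e$ of $T_\delta$ such that the colour of $e(\alpha)$ depends only on $q(\alpha)$.*

*Proof.* We use induction on the number of vertices reachable from $q(\delta)$. Let $C$ be the strongly connected component of $q(\delta)$. The nodes of $T_\delta$ with vertex in $C$ form an initial subtree $U$.

If $\alpha\in U$ and $\alpha j\notin U$, the induction hypothesis gives an embedding $e_{\alpha j}$ of $T_{\alpha j}$, with an associated map from vertices to colours. The *extended colour* of $\alpha$ consists of $q(\alpha)$, its colour, and these maps for all such $j$.

Choose $\alpha_0\in U$ so that the set $E$ of extended colours on $U\cap T_{\alpha_0}$ is minimal. Then all of $E$ occurs in $U\cap T_\beta$, for every $\beta\in U\cap T_{\alpha_0}$. Every vertex of $C$ occurs in some member of $E$. Fix one such member for each vertex.

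Define $e$ on $U$ recursively, choosing $e(\delta)\in T_{\alpha_0}$ and $e(\alpha j)\in T_{e(\alpha)j}$ with the extended colours fixed for their vertices. If $\alpha\in U$ and $\alpha j\notin U$, put $e(\alpha j\gamma)=e_{e(\alpha)j}(e(\alpha)j\gamma)$.

An arrow leaving $C$ leads to a child from whose subtree no arrow escapes, and different such arrows lead to disjoint subtrees. Hence every reachable vertex outside $C$ is reached through exactly one arrow leaving $C$. So the colour of $e(\alpha)$ depends only on $q(\alpha)$ outside $U$ as well. ∎

A solution is *homogeneous at $\delta$* if, for $\alpha\in T_\delta$ and $\beta\notin T_\delta$, the comparisons between the copies at $\alpha$ and $\beta$ depend only on $q(\alpha)$ and $\beta$.

**Lemma 24 (homogeneity).** *If a scheme has a solution, it has one that is homogeneous at every node.*

*Proof.* The solutions form a compact space in the product topology, and homogeneity at a node is a closed condition. List the nodes in order of length. Suppose that the set $K$ of solutions homogeneous at all nodes before $\delta$ is nonempty. Those nodes are ancestors of $\delta$ or incomparable with it. An embedding of $T_\delta$ therefore maps each of their subtrees, and the complement of each, into itself. So $K$ is closed under pulling back along such embeddings.

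Take a solution in $K$ and a finite set $F$ of nodes outside $T_\delta$. Colour each $\alpha\in T_\delta$ by how its copy compares with the copies at $F$. Pulling back along the embedding from Lemma 23 gives a member of $K$ that satisfies the homogeneity condition at $\delta$ for all $\beta\in F$. By compactness, some member of $K$ is homogeneous at $\delta$. Induction along the list and a second use of compactness finish the proof. ∎

**Theorem 25 (the threshold).** *Each of $\mathrm{S4.3}^\cap_n$ and $\mathrm{S4.3}^{\cap\uplus}_n$ is decidable iff $n\leq3$.*

*Proof.* Theorem 15 covers $n\geq4$. For $n\leq3$, Lemmas 18, 20 and 22 reduce the problem to deciding whether a given scheme has a solution.

Consider a solution that is homogeneous everywhere, and nodes $\alpha,\beta$ with longest common prefix $\gamma$. The comparisons between their copies depend only on $\gamma$, on $q(\alpha)$ and $q(\beta)$, and on the ports, if any, by which $\alpha$ and $\beta$ continue from $\gamma$. The solution is thus specified by attaching to each node $\gamma$ a table from a fixed finite set.

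The tree $T$ is regular and the blocks are finite. So an MSO sentence can say that some assignment of tables defines a solution. By Lemma 24, this sentence is true iff the scheme has a solution. Rabin's theorem decides it. ∎

The relations built in Lemma 20 are disjoint unions of total preorders, as are those in Lemma 14. The threshold is therefore the same over frames of this form, that is, over plausibility frames with no well-foundedness requirement.

## 6 Extensions of S4.3

In this section L is a consistent normal extension of S4.3. We describe a finite chain of finite clusters by the tuple $m=(m_1,\dots,m_k)$ of its cluster sizes, lowest cluster first. Let $C(\mathrm L)$ be the set of tuples that validate L. It is closed under decreasing entries to smaller positive values and under deleting initial entries.

**Definition 26 (elastic logics).** L has *finite depth* if the tuples in $C(\mathrm L)$ have bounded length. It is *tabular* if $C(\mathrm L)$ is finite. It is *elastic* if it has finite depth and
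$$m\in C(\mathrm L)\ \text{ and }\ m_1+\dots+m_j\geq3\quad\text{imply}\quad(m_1,\dots,m_j+1,\dots,m_k)\in C(\mathrm L).$$

By [4], this agrees with the usual notion of tabularity. The logic S5, with tuples $(a)$, is elastic. So are S4.4, with tuples $(a)$ and $(1,a)$, and S4F, with tuples $(a)$ and $(a,b)$. The extension of S4F by McKinsey's axiom has tuples $(1)$ and $(a,1)$, and is neither elastic nor tabular.

**Lemma 27 (frames).** *Let L have finite depth, with maximal tuple length $d$. A unimodal S4.3 frame validates L iff each $R(x)$ has at most $d$ clusters and every tuple bounded pointwise by its cluster cardinalities is in $C(\mathrm L)$. One first-order sentence defines these frames.*

*Proof.* Suppose $x=x_0<\dots<x_d$. Send $y\in R(x)$ to the largest $j$ with $x_jRy$. This is a bounded morphism onto a chain of $d+1$ points, so $R(x)$ does not validate L. Shrinking clusters is also a bounded morphism, which proves necessity.

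Conversely, a countermodel on $R(x)$ factors through a finite shrinking: identify the points of a cluster that agree on the relevant variables. For the last claim, Dickson's lemma gives finitely many minimal tuples outside $C(\mathrm L)$ of each length up to $d$. It suffices to forbid these. ∎

Call a point $z$ of a unimodal S4.3 frame *thick* if $aRbRz$ for some $a,b$ with $a,b,z$ distinct. Every successor of a thick point is thick.

**Lemma 28 (enlargement).** *Let L be elastic and let $(S,R)$ validate L. If the clusters of $R(x)$ whose points are thick in $(S,R)$ are enlarged arbitrarily, the result validates L.*

*Proof.* Let $z$ lie in the first thick cluster of $R(x)$. If at least three points of $R(x)$ see $z$, the claim follows from elasticity and Lemma 27. Otherwise take $a,b$ witnessing that $z$ is thick. By the case just treated, the clusters of $R(z)$ can be enlarged inside $R(a)$.

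If $x$ is in the cluster of $z$, then $R(x)$ is a generated subframe of $R(a)$. If not, then $R(x)=\{x\}\cup R(z)$ and the cluster of $z$ is a singleton. So $a$ is strictly below $z$, and collapsing $R(a)\setminus R(z)$ to $x$ is a bounded morphism onto $R(x)$. Both relationships persist after the enlargement. ∎

As in [24], we now take paths as points. The definition is arranged so that only thick points get duplicated among the successors of a point.

**Definition 29 (standard models).** Given a model $M$ on an L frame and a point $x_0$, the *standard model* $M'$ consists of all sequences $\langle x_0,\dots,x_k\rangle$ of points with $x_l\neq x_{l+1}$ and $x_l\neq x_{l+2}$. They form a tree. Each sequence $\alpha$ has the valuation of its last entry $\mathsf{tail}(\alpha)$. Put $\alpha R_i'\beta$ iff:

1. along the tree path from $\alpha$ to $\beta$, consecutive tails are $R_i$-comparable, and every tail sees $\mathsf{tail}(\beta)$ via $R_i$; and
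2. $\mathsf{tail}(\beta)$ is thick for $R_i$, or the path has at most one edge.

**Lemma 30 (standardness and truth).** *If L is elastic, then $M'$ is based on an L frame, and $\alpha$ satisfies the same $\mathcal L^{\cap\uplus}$-formulas as $\mathsf{tail}(\alpha)$.*

*Proof.* Let $N[\alpha]$ consist of $\alpha$ and its tree neighbours. Then $\mathsf{tail}$ is a bijection from $N[\alpha]$ onto $M$. For $\beta\in N[\alpha]$, we have $\alpha R_i'\beta$ iff the tails are $R_i$-related. Together with clause 1, this makes $\mathsf{tail}$ a bounded morphism for every intersection, and hence for all modalities.

We claim that $R'_i$ is transitive, and that $\alpha R_i'\beta$, $\alpha R_i'\gamma$ and $\mathsf{tail}(\beta)R_i\mathsf{tail}(\gamma)$ imply $\beta R_i'\gamma$. In both situations, $\mathsf{tail}(\alpha)\,R_i\,\mathsf{tail}(\beta)\,R_i\,\mathsf{tail}(\gamma)$. The path to be checked lies in the union of the two given paths, so clause 1 holds.

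Clause 2 holds if $\mathsf{tail}(\gamma)$ is thick. If it is not, then neither is $\mathsf{tail}(\beta)$, and two of the three tails coincide. All three nodes lie in $N[\beta]$ in the first situation and in $N[\alpha]$ in the second. So two of the nodes coincide, and clause 2 holds again.

Thus $R_i'(\alpha)$ is ordered exactly as its tails are, and maps onto $R_i(\mathsf{tail}(\alpha))$. By clause 2, a point that is not thick has only one preimage. Now apply Lemma 28. ∎

**Proposition 31 (decidable cases).** *For every $n\leq\omega$, $\mathrm L^{\cap\uplus}_n$ is decidable if L is elastic, and $\mathrm L^\cap_n$ is decidable if L is tabular.*

*Proof.* Only the finitely many agents in the input formula $\varphi$ matter.

Let L be elastic. By the Löwenheim–Skolem theorem, applied with a predicate for each subformula, a satisfiable $\varphi$ has a countable model. So it has a countable standard model. For each agent $i$, record at each node whether its tail is thick, whether that tail is comparable with the tail of the parent, and its *depth*, meaning the number of clusters that the tail sees.

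These finite data define $R_i'$ in MSO. Indeed, along a path with comparable consecutive tails, all tails see the last one iff none has smaller depth than the last one. This follows by induction backwards along the path.

Consider the MSO sentence saying that there are a nonempty subtree of $\mathbb N^{<\omega}$, such data, and a valuation, for which the defined relations satisfy the sentence of Lemma 27 and $\varphi$ holds at some node. By Lemma 30, it is true iff $\varphi$ is satisfiable. Rabin's theorem applies.

Let L be tabular, and let $\varphi\in\mathcal L^\cap$ have modal depth at most $k\geq1$ and hold at $x$. Let $S_l$ be the set of points reachable from $x$ in at most $l$ steps. By Lemma 27, the size of $S_k$ has a computable bound. On $S_k$, keep $R_i$ on $\bigcup_{y\in S_{k-1}}R_i(y)$ and make it the identity elsewhere. This gives an L frame in which $\varphi$ still holds at $x$. So a bounded search decides satisfiability. ∎

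**Lemma 32 (rigidity).** *Let L have finite depth and not be elastic. Then there is a finite frame $F$ validating L, with a root $o$ and points $y,z$ such that $oRyRz$ and $o,y,z$ are distinct, and with the following property. Under any bounded morphism from a rooted frame validating L onto $F$, the point $z$ has exactly one preimage.*

*Proof.* Choose a failure $(m,j)$ of elasticity in which the length $k$ of $m$ is maximal. Let $F$ be the frame of $m$, and let $F^+$ be $F$ with a point added to its $j$th cluster. So $F^+$ does not validate L. Since $m_1+\dots+m_j\geq3$, we can choose $o,y,z$ with $z$ in the $j$th cluster.

Suppose that a rooted frame $G$ validates L and maps onto $F$ with two preimages of $z$. Shrinking clusters, we may assume that $G$ is finite. Each cluster of $G$ maps into a cluster of $F$.

If $G$ has $k$ clusters, its $j$th cluster has more than $m_j$ points, so $G$ shrinks to $F^+$. If $G$ has more than $k$ clusters, let $K$ be the last one mapped into the $j$th cluster of $F$. At least three points lie at or below $K$. By the maximality of $k$, adding a point to $K$ preserves L. Sending it to the new point of $F^+$ extends the morphism to one onto $F^+$. In either case $F^+$ validates L, a contradiction. ∎

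**Proposition 33 (undecidable cases).** *Let L have finite depth and not be elastic. Then $\mathrm L^{\cap\uplus}_{16}$ is undecidable. If L is not tabular, then $\mathrm L^\cap_{17}$ is undecidable.*

*Proof.* We reduce the undecidable problem of whether a finite set of Wang tiles can tile $\mathbb N^2$ [3]. Take $F,o,y,z$ from Lemma 32.

For each agent $i$ take variables $p^i_w$, for $w\in F$, and write $z_i$ for $p_z^i$. Let $\chi_i$ be $p^i_o\wedge\Box_i\rho_i$. Here $\rho_i$ says that exactly one $p^i_w$ holds, and that $p^i_w$ implies $\langle i\rangle p^i_{w'}$ or its negation, according as $w$ does or does not see $w'$ in $F$. If $\chi_i$ holds at $x$, these variables describe a bounded morphism from $R_i(x)$ onto $F$. So exactly one point $f_i(x)$ of $R_i(x)$ satisfies $z_i$.

Let $\epsilon$ range over $(\mathbb Z/2)^2$. Let $e$ range over the unit vectors $e_1,e_2$, and let $\bar e$ be the other unit vector. Use sixteen agents $A(\epsilon,e)$ and $B(\epsilon,e)$, variables $g_\epsilon$, and a variable $q_t$ for each tile. Let $\psi$ say that each $g_\epsilon$ implies the following, for both $e$, where $A=A(\epsilon,e)$, $B=B(\epsilon,e)$, $A'=A(\epsilon+e,\bar e)$ and $B'=B(\epsilon,\bar e)$:

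1. $\chi_A\wedge\chi_B$;
2. $\langle\{A,B\}\rangle\big(z_A\wedge g_{\epsilon+e}\wedge\langle\{A',B\}\rangle(z_{A'}\wedge z_B)\big)$;
3. $\langle\{B,B'\}\rangle(z_B\wedge z_{B'})$;
4. exactly one $q_t$ holds, and each $q_t$ implies $\Box_A(z_A\to\bigvee_{t'}q_{t'})$, where $t'$ ranges over the tiles that fit next to $t$ in direction $e$.

Consider $g_0\wedge\uplus_I\psi$, where $I$ contains all sixteen agents.

Suppose this formula holds at $x_0$, and let $x$ be a reachable point satisfying $g_\epsilon$. By 1 and 2, $f_A(x)$ satisfies $g_{\epsilon+e}$, and $f_{A'}(f_A(x))=f_B(x)$. By 3, $f_B(x)=f_{B'}(x)$. Hence the two maps $(x,\epsilon)\mapsto(f_{A(\epsilon,e)}(x),\epsilon+e)$ commute. Iterating them from $(x_0,0)$ gives a tiling, by 4.

Conversely, take a tiling. Let $x\in\mathbb N^2$ have parity $\epsilon$, and make $g_\epsilon$ and the variable of its tile true at $x$. Give agent $A(\epsilon,e)$ a copy of $F$ with $o=x$ and $z=x+e$. Give agent $B(\epsilon,e)$ a copy with $o=x$, $y=x+e$ and $z=x+(1,1)$. All other points of the copies are fresh, and $p^i_w$ holds at the copies of $w$ belonging to $i$. The copies for any one agent are disjoint. Adding the identity relation therefore gives an L frame, in which the formula holds at the origin.

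Now suppose L is not tabular. Among tuples of some fixed length, some coordinate is unbounded in $C(\mathrm L)$. By Lemma 27, a countably infinite cluster followed by a suitable finite chain, possibly empty, validates L. Add an agent $u$, replace $\uplus_I$ by $\Box_u$, and add $u$ to the index of the outer diamond in 2. In the first direction all grid points now lie in $R_u(x_0)$, so the argument is unchanged. In the second, let $R_u$ have $\mathbb N^2$ as such an infinite cluster, followed by fresh points, and be the identity elsewhere. ∎

**Theorem 34 (classification).** *Let L be a consistent normal extension of S4.3, and let $17\leq n\leq\omega$.*

1. *$\mathrm L^{\cap\uplus}_n$ is decidable iff L is elastic.*
2. *$\mathrm L^\cap_n$ is decidable iff L is elastic or tabular.*

*Proof.* If L does not have finite depth, then every finite linear order validates L, and Theorem 15 applies to the class of L frames. The other cases are Propositions 31 and 33. ∎

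## 7 Discussion

The consistent normal extensions of S4.3 all have NP-complete satisfiability problems, but intersection separates them into decidable and undecidable cases. Theorem 34 shows that undecidability has just two sources among them. Unbounded linear orders let comparisons travel between distant points. Size bounds on clusters with at least three points at or below them force different paths to meet. The second source is present even above S5: with common and distributed knowledge and sixteen agents, equivalence classes of size at most two give a decidable logic, while classes of size at most three give an undecidable one.

Our negative results do not concern the six base logics treated in [24], nor S4.2, S4.4 or KD45. For S4.3, Theorem 8 leaves room for explicit infinite axiomatizations and for additional rules.

Several questions remain open. We have not determined the complexity of the three-agent logic, or which elastic logics stay finitely axiomatizable. We have not tried to minimize the number seventeen. Finally, the proof of Theorem 25 uses infinite ascending chains, so it does not settle three agents over finite frames or over Grz.3.

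## References

1. Baker, K.A., Fishburn, P.C., Roberts, F.S.: Partial orders of dimension 2. Networks 2, 11–28 (1972)
2. Baltag, A., Smets, S.: A qualitative theory of dynamic interactive belief revision. In: Logic and the Foundations of Game and Decision Theory (LOFT 7). Amsterdam University Press (2008)
3. Berger, R.: The undecidability of the domino problem. Memoirs of the AMS 66 (1966)
4. Bull, R.A.: That all normal extensions of S4.3 have the finite model property. Z. Math. Logik Grundlagen Math. 12, 341–344 (1966)
5. Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
6. Deuber, W.: A generalization of Ramsey's theorem for regular trees. J. Combin. Theory Ser. B 18, 18–23 (1975)
7. Fagin, R., Halpern, J.Y., Moses, Y., Vardi, M.Y.: Reasoning about Knowledge. MIT Press (1995)
8. Fagin, R., Halpern, J.Y., Vardi, M.Y.: What can machines know? On the properties of knowledge in distributed systems. J. ACM 39(2), 328–376 (1992)
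9. Fine, K.: The logics containing S4.3. Z. Math. Logik Grundlagen Math. 17, 371–376 (1971)
10. Fine, K.: Logics containing K4, Part II. J. Symbolic Logic 50, 619–651 (1985)
11. Hemaspaandra, E.: The price of universality. Notre Dame J. Formal Logic 37, 174–203 (1996)
12. van der Hoek, W.: Systems for knowledge and belief. J. Logic Comput. 3(2), 173–195 (1993)
13. van der Hoek, W., Meyer, J.-J.Ch.: Making some issues of implicit knowledge explicit. Int. J. Found. Comput. Sci. 3(2), 193–224 (1992)
14. Kazakov, Y., Sattler, U., Zolin, E.: How many legs do I have? Non-simple roles in number restrictions revisited. In: LPAR (2007)
15. Kieroński, E.: Decidability issues for two-variable logics with several linear orders. In: CSL (2011)
16. Kracht, M., Wolter, F.: Properties of independently axiomatizable bimodal logics. J. Symbolic Logic 56, 1469–1485 (1991)
17. Murai, R., Liu, S., Sano, K.: Analytic cut in epistemic logics with distributed knowledge. arXiv:2606.31886 (2026)
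18. Pratt-Hartmann, I., Tendera, L.: The fluted fragment with transitive relations. arXiv:2006.11169 (2020)
19. Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Trans. AMS 141, 1–35 (1969)
20. Reynolds, M., Zakharyaschev, M.: On the products of linear modal logics. J. Logic Comput. 11(6), 909–931 (2001)
21. Robinson, R.M.: Undecidable tiling problems in the hyperbolic plane. Invent. Math. 44, 259–264 (1978)
22. Schwentick, T., Zeume, T.: Two-variable logic with two order relations. Logical Methods in Computer Science 8(1) (2012)
23. Stalnaker, R.: On logics of knowledge and belief. Philosophical Studies 128, 169–199 (2006)
24. Wáng, Y.N., Ågotnes, T.: Simpler completeness proofs for modal logics with intersection. arXiv:2004.02120 (2020)
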